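\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A sharp condition number threshold for norm bounds on the relative operator entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Furuichi gave two-sided bounds for the relative operator entropy $S(A|B)$ when $A\le B$ or $B\le A$. For positive definite matrices, we determine how far this assumption can be removed. The bounds hold in all unitarily invariant norms for all $B$ if and only if the condition number of $A$ is at most $3+2\sqrt2$. The same number is the exact limit of a general transfer principle for the trace norm. For the operator norm, we also find the best threshold that a bound with an error of order $2k+1$ can have. It decreases strictly to $1$ as $k$ grows.

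\section{Introduction}
Let $A$ and $B$ be positive definite matrices of the same size, and put $C\equiv A^{-1/2}BA^{-1/2}$. For a real function $f$ on $(0,\infty)$, we write
$$
\Pi_f(A|B)\equiv A^{1/2}f(C)A^{1/2}.
$$
The choice $f=\log$ gives the relative operator entropy $S(A|B)$ of Fujii and Kamei \cite{FK}. The choice $f(x)=(x^r-1)/r$ gives the Tsallis relative operator entropy $T_r(A|B)$ \cite{YKF}. Bounds for these quantities which are valid for all pairs were obtained in \cite{Furuta,FYK,Zou}. Their errors are of second order at the point of contact.

Furuichi found bounds with errors of third order. For $\alpha\in(0,1]$, set
$$
l_\alpha(x)\equiv\frac{2(x^\alpha-1)}{\alpha(x^\alpha+1)}=\frac2\alpha\tanh\frac{\alpha\log x}{2},\qquad
u_\alpha(x)\equiv\frac{x^\alpha-1}{\alpha x^{\alpha/2}}=\frac2\alpha\sinh\frac{\alpha\log x}{2},
$$
and $L_\alpha\equiv\Pi_{l_\alpha}$, $U_\alpha\equiv\Pi_{u_\alpha}$. The central part of his result reads as follows.

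\begin{The} {\bf (\cite[Theorem 2.8]{F})} \label{known}
If $A\le B$ and $\alpha\in(0,1]$, then
$$
0\le L_1(A|B)\le L_\alpha(A|B)\le S(A|B)\le U_\alpha(A|B)\le U_1(A|B).
$$
If $B\le A$, all these inequalities are reversed.
\end{The}

Further estimates of this kind are due to Dragomir and Bu\c{s}e \cite{DB}, to Moradi, Furuichi and Minculete \cite{MFM}, and to Furuichi and Minculete \cite{FM}. For example, with $S_r\equiv\Pi_{x^r\log x}$, it is shown in \cite[Theorem 2.3]{FM} that
\begin{equation}\label{HH}
S_{r/2}(A|B)\le T_r(A|B)\le\tfrac12\{S(A|B)+S_r(A|B)\}\qquad(0<|r|\le1)
\end{equation}
for $A\le B$, with the reverse inequalities for $B\le A$. These estimates again need $A$ and $B$ to be comparable. This excludes every pair of distinct density matrices.

In the operator order the assumption cannot be weakened. Indeed, $u_\alpha-\log$ and $\log-l_\alpha$ have the sign of $x-1$, so each of $L_\alpha\le S$ and $S\le U_\alpha$ is equivalent to $A\le B$. However, both cases of Theorem \ref{known} have the common consequence
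\begin{equation}\label{chain}
\ui{L_\alpha(A|B)}\le\ui{S(A|B)}\le\ui{U_\alpha(A|B)}\le\ui{U_1(A|B)}
\end{equation}
for every unitarily invariant norm $\ui{\cdot}$. The inequalities (\ref{chain}) are also true for all commuting pairs, and we ask how far they extend. Scalar inequalities do not settle this, because the positive and negative parts of $f(C)$ can cancel after multiplication by $A^{1/2}$.

We show that the answer is decided by the condition number $\kappa(A)\equiv\|A\|\,\|A^{-1}\|$, with the threshold $3+2\sqrt2$ in every dimension. We then show that bounds with errors of higher order have strictly smaller thresholds.

\section{Main results}
We denote the operator norm by $\|\cdot\|$ and the trace norm by $\|\cdot\|_1$, and we put $\re G\equiv(G+G^*)/2$.

\begin{The}\label{main}
Let $A$ be a positive definite matrix and $\alpha\in(0,1]$.
\begin{itemize}
\item[(i)] If $\kappa(A)\le3+2\sqrt2$, then (\ref{chain}) holds for every $B>0$ and every unitarily invariant norm.
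\item[(ii)] If $\kappa(A)>3+2\sqrt2$, then there are $B>0$ arbitrarily close to $A$ such that
$$
\|L_\alpha(A|B)\|>\|S(A|B)\|>\|U_\alpha(A|B)\|.
$$
\end{itemize}
\end{The}

Part (i) rests on an estimate for the real part of an inverse. It is well known that $\re(X+iP)^{-1}\le X^{-1}$ for $X>0$ and Hermitian $P$; see \cite[Lemma 2.4]{Lin}. We need a substitute for indefinite $X$.

If $P>0$ and $\kappa(P)\le3+2\sqrt2$, then the spectrum of $P$ lies in $[(2-\sqrt2)a,(2+\sqrt2)a]$ for some $a>0$. As in the usual proof of the Kantorovich inequality, we use this in the form
\begin{equation}\label{kant}
P^2-4aP+2a^2I\le0.
\end{equation}
In the next two lemmas, $P>0$ satisfies (\ref{kant}), $X$ is Hermitian with $X^2\ge I$, and
$$
G\equiv(X+iP)^{-1}=R-iQ
$$
with Hermitian $R$ and $Q$. The positive and negative spectral projections of $X$ are denoted by $E_+$ and $E_-$.

\begin{Lem}\label{lem1}
We have $\|R\|\le1$. If $a\le1$, then moreover $-E_-\le R\le E_+$.
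\end{Lem}
{\it Proof:}
With $Z\equiv P^{-1/2}XP^{-1/2}$, we have $R=P^{-1/2}Z(I+Z^2)^{-1}P^{-1/2}$. Hence $\|R\|\le1/\{2(2-\sqrt2)a\}$, which is less than $1$ for $a\ge1$.

Let $a\le1$, and put
$$
Y\equiv X+PX^{-1}P=(X+iP)X^{-1}(X-iP).
$$
Then $Y$ has the same inertia as $X$, and $Y^{-1}=G^*XG=R$. Take $y=E_+y$ and put $w\equiv Py$. By (\ref{kant}),
$$
\ip{Yy}{y}\ge\ip{Xy}{y}+\ip{(I+X^{-1})w}{w}-4a\re\ip{w}{y}+2a^2\|y\|^2 .
$$
We use an orthonormal eigenbasis of $X^{-1}$, with eigenvalues $k_j\in[-1,1]$. The coordinates with $k_j<0$ contribute $(1+k_j)|w_j|^2\ge0$. Minimizing over the other $w_j$, we get
$$
\ip{Yy}{y}\ge\sum_{k_j>0}\left(\frac1{k_j}-2a^2\,\frac{1-k_j}{1+k_j}\right)|y_j|^2\ge\|y\|^2,
$$
since $2a^2/(1+k_j)\le1/k_j$. Thus the compression $Y_+$ of $Y$ to the range of $E_+$ satisfies $Y_+\ge I$. By the inertia of $Y$, the Schur complement of $Y_+$ is negative definite. The block inversion formula now gives $R\le Y_+^{-1}\oplus0\le E_+$. Replacing $X$ by $-X$ changes $(R,Q)$ into $(-R,Q)$, so $R\ge-E_-$ as well.

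\hfill \qed

\begin{Lem}\label{lem2}
If $v$ is a unit vector with $Xv=\pm v$, then $\|\re(Gvv^*G)\|_1\le1$.
\end{Lem}
{\it Proof:}
Put $\xi\equiv Rv$ and $\eta\equiv Qv$, so that $\re(Gvv^*G)=\xi\xi^*-\eta\eta^*$. By the symmetry just used, we may assume $Xv=v$. We introduce the real numbers
$$
x\equiv\ip{\xi}{v},\quad y\equiv\ip{\eta}{v},\quad n\equiv\|\xi\|^2+\|\eta\|^2,\quad p\equiv\|P\xi\|^2+\|P\eta\|^2 .
$$
The claim is clear for $n\le1$, so we assume $n>1$.

From $(X\pm iP)(\xi\mp i\eta)=v$ we get $P\xi=X\eta$ and $P\eta=v-X\xi$. Consequently,
$$
\ip{P\xi}{\xi}+\ip{P\eta}{\eta}=y,\qquad \ip{X\xi}{\xi}+\ip{X\eta}{\eta}=x,\qquad \|X\xi\|^2+\|X\eta\|^2=p-1+2x.
$$
We use in turn $X^2\ge I$, the bound $\|(I+X)\xi\|^2+\|(I+X)\eta\|^2\ge4x^2+4y^2$ obtained by projecting onto $v$, and (\ref{kant}). They give
\begin{align}
p&\ge n+1-2x,\label{e1}\\
p+n&\ge(2x-1)^2+4y^2,\label{e2}\\
4ay&\ge p+2a^2n.\label{e3}
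\end{align}
By (\ref{e2}) and (\ref{e3}), $(2a^2-1)n\le4ay-4y^2\le a^2$. Since $n>1$, this forces $a<1$. Lemma \ref{lem1} then gives $0\le R+E_-\le I$. As $E_-v=0$, we obtain $x^2\le\|\xi\|^2\le x$. Thus $0\le x\le1$, and $z\equiv x-\|\xi\|^2$ satisfies $0\le z\le x(1-x)$.

By (\ref{e3}) and the arithmetic-geometric mean inequality, $2y^2\ge pn$. So (\ref{e2}) yields $(2n-1)p\le n-(2x-1)^2$. Inserting (\ref{e1}) into these two inequalities and putting $w\equiv n-x$, we find
\begin{equation}\label{e4}
2y^2\ge x(1-x)+w+w^2,\qquad w^2\le x(1-x)\le\tfrac14 .
\end{equation}

For any vectors $\zeta_1,\zeta_2$, a $2\times2$ computation shows that
\begin{equation}\label{ranktwo}
\|\zeta_1\zeta_1^*-\zeta_2\zeta_2^*\|_1^2=(\|\zeta_1\|^2+\|\zeta_2\|^2)^2-4|\ip{\zeta_1}{\zeta_2}|^2 .
\end{equation}
Let $d_1\equiv\|\xi\xi^*-\frac x2vv^*\|_1$ and $d_2\equiv\|\eta\eta^*-\frac x2vv^*\|_1$. By (\ref{ranktwo}) and (\ref{e4}),
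\begin{align*}
d_1^2+d_2^2&=\left(\tfrac32x-z\right)^2-2x^3+\left(w+z+\tfrac12x\right)^2-2xy^2\\
&\le\tfrac32x^2-x^3+(1-x)w^2+2z(z+w-x)\\
&\le\tfrac12-\tfrac12(1-x)^2+z(1-2x^2).
\end{align*}
In the last step we also used $z+w-x\le\frac12-x^2$. The last expression is at most $1/2$ if $2x^2\ge1$. Otherwise, $z\le x(1-x)$ shows that it is at most
$$
\tfrac12-\tfrac12(1-x^2)(2x-1)^2\le\tfrac12 .
$$
Therefore $\|\xi\xi^*-\eta\eta^*\|_1\le d_1+d_2\le\{2(d_1^2+d_2^2)\}^{1/2}\le1$.

\hfill \qed

We combine the two lemmas by truncation, a standard device for interpolating nonlinear maps between $L^1$ and $L^\infty$.

\begin{Prop}\label{key}
Let $A>0$ with $\kappa(A)\le3+2\sqrt2$. For every Hermitian $H$, every $s\ge0$ and every unitarily invariant norm,
$$
\ui{A^{1/2}H(I+sH^2)^{-1}A^{1/2}}\le\ui{A^{1/2}HA^{1/2}}.
$$
\end{Prop}
{\it Proof:}
By continuity, we may assume that $s>0$ and $H$ is invertible. Put $K\equiv A^{1/2}HA^{1/2}$ and $P\equiv\sqrt s\,A^{-1}$. The matrix on the left is $\re(K^{-1}+iP)^{-1}$. Write $K=\sum_j\epsilon_j\sigma_jv_jv_j^*$ with orthonormal $v_j$, signs $\epsilon_j$ and $\sigma_1\ge\sigma_2\ge\dots>0$. For $t>0$, set
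$$
K_t\equiv\sum_j\epsilon_j\min\{\sigma_j,t\}\,v_jv_j^*,\qquad G_t\equiv(K_t^{-1}+iP)^{-1}.
$$
The two lemmas apply to $G_t/t=(tK_t^{-1}+itP)^{-1}$. Lemma \ref{lem1} gives $\|\re G_t\|\le t$. For $t$ different from all $\sigma_j$, we have
$$
\frac{dG_t}{dt}=\sum_{\sigma_j>t}\epsilon_j\,\frac{G_t}{t}\,v_jv_j^*\,\frac{G_t}{t},
$$
and $tK_t^{-1}v_j=\epsilon_jv_j$ for each $j$ in this sum. So Lemma \ref{lem2} gives $\|\frac{d}{dt}\re G_t\|_1\le\#\{j:\sigma_j>t\}$. Hence the $k$th Ky Fan norm of $\re G_{\sigma_1}$ is at most
$$
k\|\re G_{\sigma_k}\|+\|\re(G_{\sigma_1}-G_{\sigma_k})\|_1\le k\sigma_k+\int_{\sigma_k}^{\sigma_1}\#\{j:\sigma_j>t\}\,dt=\sum_{j\le k}\sigma_j .
$$
Since $K_{\sigma_1}=K$, the claim holds for all Ky Fan norms. By Fan's dominance theorem \cite[Theorem IV.2.2]{Bhatia}, it holds for all unitarily invariant norms.

\hfill \qed

The next lemma supplies counterexamples. We put $c(A)\equiv(\kappa(A)+1)/(2\sqrt{\kappa(A)})$. This is an increasing function of $\kappa(A)$, equal to $\sqrt2$ at $3+2\sqrt2$.

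\begin{Lem}\label{example}
Let $\theta>0$ satisfy $b\equiv c(A)/\cosh\theta\ge1$, and let $\varepsilon>0$. Suppose that $g(1)=0$, $g(x_1)=\varepsilon e^{-\theta}$ and $g(x_2)=-\varepsilon e^{\theta}$. Then there is $B>0$ such that the spectrum of $C$ lies in $\{x_1,x_2,1\}$ and
\begin{equation}\label{ratio}
\frac{\|\Pi_f(A|B)\|}{\|\Pi_g(A|B)\|}=\frac{\delta+\sqrt{\delta^2+4\chi_1\chi_2}}{2},\qquad\delta\equiv b\,|\chi_1-\chi_2|,
\end{equation}
for every $f$ with $f(1)=0$ and $\chi_j\equiv f(x_j)/g(x_j)\ge0$.
\end{Lem}
{\it Proof:}
Let $m<M$ be the extreme eigenvalues of $A$, and consider a plane spanned by two corresponding eigenvectors. The numbers $b\sqrt{Mm}\,e^{\theta}$ and $b\sqrt{Mm}\,e^{-\theta}$ have sum $M+m$ and ratio $e^{2\theta}\le M/m$. So they equal $\ip{Av_1}{v_1}$ and $\ip{Av_2}{v_2}$ for some orthonormal basis $v_1,v_2$ of the plane. Define $B$ by $Cv_j=x_jv_j$, with $C=I$ on the orthogonal complement. Then $\Pi_f(A|B)$ vanishes on the complement. On the plane, $\Pi_f(A|B)/(\varepsilon\sqrt{Mm})$ has trace $b(\chi_1-\chi_2)$ and determinant $-\chi_1\chi_2$. Its norm is therefore the right side of (\ref{ratio}), which is $1$ for $f=g$.

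\hfill \qed

Suppose in particular that $f$ and $g$ are continuous, and that
\begin{equation}\label{contact}
g(x)\sim x-1,\qquad g(x)-f(x)\sim\gamma(x-1)^{2k+1}\qquad(x\to1)
\end{equation}
for some $\gamma>0$ and some integer $k\ge1$. Fix $\theta$ and let $\varepsilon\to0$. We can choose $x_1,x_2\to1$, so that $B\to A$. Since $\chi_j=1-\gamma g(x_j)^{2k}+o(\varepsilon^{2k})$, formula (\ref{ratio}) becomes
\begin{equation}\label{expansion}
\frac{\|\Pi_f(A|B)\|}{\|\Pi_g(A|B)\|}=1+\gamma\varepsilon^{2k}\,\frac{\sinh2k\theta}{\cosh\theta}\,\{c(A)-\cosh\theta\coth2k\theta\}+o(\varepsilon^{2k}).
\end{equation}

\noindent{\it Proof of Theorem \ref{main}:}
(i) We write $f\prec g$ if $f=\int g/(1+sg^2)\,d\mu(s)$ for a probability measure $\mu$ on $[0,\infty)$. This relation is preserved when $f$ and $g$ are multiplied by the same positive constant. By Proposition \ref{key} with $H=g(C)$, it implies $\ui{\Pi_f(A|B)}\le\ui{\Pi_g(A|B)}$. We use the identities
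\begin{align*}
\tanh t&=\sum_{j\ge0}\frac{2t}{(j+\frac12)^2\pi^2+t^2},\\
\frac{\sinh\beta t}{\beta}&=\frac{2\cos(\beta\pi/2)}{\pi}\int_0^\infty\frac{\sinh\beta u}{\beta}\,\frac{\sinh u\,\sinh t}{\cosh^2u+\sinh^2t}\,du\qquad(0<\beta<1).
\end{align*}
The first is the classical partial fraction expansion. The second follows by integrating $e^{\beta u}\sinh u/(\cosh^2u+\sinh^2t)$ around the strip $0\le\operatorname{Im}u\le\pi$, whose poles are $\pm t+i\pi/2$. By dominated convergence, it remains true in the limit $\beta\to0$.

These identities show that $\tanh t\prec t$, $t\prec\sinh t$ and $\beta^{-1}\sinh\beta t\prec\sinh t$. Indeed, the measures are positive, and dividing by $t$ and letting $t\to0$ shows that they have mass one. Taking $t=\frac\alpha2\log x$ in the first two relations gives $l_\alpha\prec\log$ and $\log\prec u_\alpha$. For $\alpha<1$, taking $\beta=\alpha$ and $t=\frac12\log x$ in the third gives $u_\alpha\prec u_1$.

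(ii) We have
\begin{equation}\label{c1}
\cosh\theta\coth2\theta=\sinh\theta+\frac1{2\sinh\theta}\ge\sqrt2,
\end{equation}
with equality for $\sinh\theta=1/\sqrt2$. We take this $\theta$ and $g=u_\alpha$. Then (\ref{contact}) holds with $k=1$, where $\gamma=\alpha^2/24$ for $f=\log$ and $\gamma=\alpha^2/8$ for $f=l_\alpha$. The matrix $B$ does not depend on $f$, and $c(A)>\sqrt2$. So (\ref{expansion}) gives both strict inequalities for small $\varepsilon$.

\hfill \qed

Beyond the threshold, no constant factor repairs the inequalities.

\begin{Cor}
Let $\alpha\in(0,1]$, and let $(f,g)$ be $(l_\alpha,\log)$ or $(\log,u_\alpha)$. There is $d_\alpha>0$ such that every $A>0$ with $\kappa(A)\ge3+2\sqrt2$ satisfies
$$
d_\alpha\sqrt{\kappa(A)}\le\sup_{B>0,\ B\ne A}\frac{\|\Pi_f(A|B)\|}{\|\Pi_g(A|B)\|}\le\sqrt{\kappa(A)}.
$$
\end{Cor}
{\it Proof:}
Write $f=\chi g$ with $0\le\chi\le1$. The upper bound follows from $\Pi_f(A|B)=A^{1/2}\chi(C)A^{-1/2}\,\Pi_g(A|B)$. For the lower bound, take $\varepsilon=1$ and $\cosh\theta=\sqrt2$ in Lemma \ref{example}. Since $\chi$ is a strictly decreasing function of $|g|$, the number $\chi_1-\chi_2$ is positive, and it does not depend on $A$. The ratio (\ref{ratio}) is at least $\delta\ge(\chi_1-\chi_2)\sqrt{\kappa(A)/8}$.

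\hfill \qed

For the trace norm, the special form of the functions plays no role, and the same threshold appears.

\begin{The}\label{trace}
For a positive definite matrix $A$, the following are equivalent.
\begin{itemize}
\item[(i)] $\kappa(A)\le3+2\sqrt2$.
\item[(ii)] Whenever $f(x)$ lies between $0$ and $g(x)$ for all $x>0$, we have $\|\Pi_f(A|B)\|_1\le\|\Pi_g(A|B)\|_1$ for all $B>0$.
\end{itemize}
\end{The}
{\it Proof:}
Assume (i), so that $P\equiv A^{-1}$ satisfies (\ref{kant}). Let $(v_j)$ be an orthonormal eigenbasis of $C$, and put $z_j\equiv A^{1/2}v_j$ and $K\equiv\sum_jh_jz_jz_j^*$. By continuity, it suffices to show that $\|K\|_1$ is nondecreasing in each $|h_j|$ on every open orthant. There $K$ is invertible, and $\partial\|K\|_1/\partial h_j=\ip{\sgn(K)z_j}{z_j}$.

Since $KPz_j=h_jz_j$, the Hermitian matrix $W\equiv h_jK^{-1}$ satisfies $Wz_j=Pz_j$. For real $t$, we have $t^2-4at+2a^2\ge-2a^2\sgn t$. Hence (\ref{kant}) gives
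$$
0\ge\ip{(W^2-4aW+2a^2I)z_j}{z_j}\ge-2a^2\sgn(h_j)\ip{\sgn(K)z_j}{z_j}.
$$
This proves (ii).

Conversely, let $w_m,w_M$ be unit eigenvectors for the extreme eigenvalues $m<M$ of $A$. Let $C$ have the eigenvalues $e$ and $e^{-\varepsilon}$ on $v_{1,2}\equiv(w_M\pm w_m)/\sqrt2$, and let $C=I$ on the orthogonal complement. Take $g=\log$ and $f=\max\{\log,0\}$. By (\ref{ranktwo}),
$$
4\|\Pi_f(A|B)\|_1^2=(M+m)^2,\qquad 4\|\Pi_g(A|B)\|_1^2=(1+\varepsilon)^2(M+m)^2-4\varepsilon(M-m)^2 .
$$
If $M/m>3+2\sqrt2$, then $2(M-m)^2>(M+m)^2$, and (ii) fails for small $\varepsilon>0$.

\hfill \qed

\begin{Rem}
For $\kappa(A)\le3+2\sqrt2$, Theorem \ref{trace} gives the trace norm versions of all the inequalities in Theorem \ref{known} and in (\ref{HH}), for every $B>0$. On the other hand, Theorem \ref{main} (i) cannot be strengthened to inequalities between individual singular values unless $A$ is scalar. In the last example, for $f\in\{l_\alpha,\log,u_\alpha\}$, the trace and determinant on the plane show that the second singular value of $\Pi_f(A|B)$ is
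$$
\frac{2Mm}{M+m}\left\{\varepsilon+\left(\frac{M-m}{M+m}\right)^2\frac{\varepsilon^2}{f(e)}\right\}+O(\varepsilon^3).
$$
Since $l_\alpha(e)<1<u_\alpha(e)$, these three numbers are in the reverse order for small $\varepsilon$.
\end{Rem}

\begin{Rem}
The comparison of $L_1$ with $L_\alpha$ cannot be added to (\ref{chain}) in Theorem \ref{main} (i). Let $\kappa(A)=3+2\sqrt2$ and $\sinh\theta=1/\sqrt2$, so that $b=\coth2\theta$. Take $(f,g)=(l_1,l_\alpha)$ with $\alpha<1$, and put $\omega\equiv(g-f)/(g+f)$. The ratio (\ref{ratio}) exceeds $1$ if $b(\chi_1-\chi_2)>1-\chi_1\chi_2$, that is, if $\omega(x_2)/\omega(x_1)>e^{4\theta}$. In terms of $\tau\equiv\alpha g/2$, we have
$$
\omega=\frac{\alpha^{-2}-1}{6}\,\tau^2\left\{1+\frac{13-7\alpha^{-2}}{30}\,\tau^2+O(\tau^4)\right\}.
$$
Thus $\|L_1(A|B)\|>\|L_\alpha(A|B)\|$ for small $\varepsilon$ whenever $7/13<\alpha^2<1$. We have not determined the exact threshold for this comparison.
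\end{Rem}

Finally, we ask what happens when $l_\alpha$ and $u_\alpha$ are replaced by more accurate functions. For an integer $k\ge1$, set
$$
c_k\equiv\min_{\theta>0}\,\cosh\theta\coth2k\theta,\qquad\kappa_k\equiv\left(c_k+\sqrt{c_k^2-1}\right)^2 .
$$
Then $\kappa(A)\le\kappa_k$ is equivalent to $c(A)\le c_k$. By (\ref{c1}), $\kappa_1=3+2\sqrt2$. Since $\coth2k\theta$ decreases strictly to $1$ as $k$ grows, so does $\kappa_k$.

\begin{The}\label{order}
Let $A$ be a positive definite matrix, $k\ge1$ an integer and $\gamma>0$. Let $f,g$ be continuous real functions on $(0,\infty)$.
\begin{itemize}
\item[(i)] If $\kappa(A)>\kappa_k$ and (\ref{contact}) holds, then $\|\Pi_f(A|B)\|>\|\Pi_g(A|B)\|$ for some $B>0$ arbitrarily close to $A$.
\item[(ii)] If $\kappa(A)\le\kappa_k$ and $g=f+\gamma f^{2k+1}$, then $\|\Pi_f(A|B)\|\le\|\Pi_g(A|B)\|$ for all $B>0$.
\end{itemize}
\end{The}
{\it Proof:}
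Let $\theta_*$ attain the minimum $c_k$. Then $\cosh\theta_*<c_k$, and (i) follows from (\ref{expansion}) with $\theta=\theta_*$.

For (ii), we prove $\|A^{1/2}HA^{1/2}\|\le\|A^{1/2}(H+\gamma H^{2k+1})A^{1/2}\|$ for all Hermitian $H\ne0$ and all $\gamma>0$. By continuity, we may assume $\kappa(A)<\kappa_k$. Put $M\equiv\sqrt{\kappa_k}$ and $m\equiv1/M$, so that $M+m=2c_k$. After rescaling $A$, the matrix $P\equiv A^{-1}$ satisfies $mI<P<MI$. After multiplying $H$ by a real number, $A^{1/2}HA^{1/2}$ has norm $1$ and fixes a unit vector $v$. With $\xi\equiv A^{1/2}v$, this means
$$
-P\le H\le P,\qquad H\xi=P\xi .
$$
It is enough to show that $\ip{H^{2k+1}\xi}{\xi}\ge0$.

The spectrum of $H$ lies in $(-M,M)$. On this interval, set
$$
\varphi_1(h)\equiv\frac{h(M-h)}{M+h},\qquad\varphi_2(h)\equiv(M-h)(h-m).
$$
The matrix $D\equiv MI-P$ satisfies $0<D\le MI+H$ and $D\xi=(MI-H)\xi$. Hence
\begin{align*}
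2\ip{\varphi_1(H)\xi}{\xi}&=\ip{\{D-D(MI+H)^{-1}D\}\xi}{\xi}\ge0,\\
\ip{\varphi_2(H)\xi}{\xi}&=\ip{\varphi_2(P)\xi}{\xi}\ge0 .
\end{align*}
So we only need $\lambda_1,\lambda_2\ge0$ such that $h^{2k+1}\ge\lambda_1\varphi_1(h)+\lambda_2\varphi_2(h)$ on $(-M,M)$.

Put $\Psi(h)\equiv h^{2k}(M+h)/(M-h)$. For $0<\theta<\log M$, the definition of $c_k$ gives
$$
\frac{\Psi(-e^{\theta})}{\Psi(e^{-\theta})}=e^{4k\theta}\,\frac{c_k-\cosh\theta}{c_k+\cosh\theta}\le1,
$$
with equality at the interior point $\theta_*$. Thus $\Psi(-e^\theta)$ and $\Psi(e^{-\theta})$ have the same value and the same derivative at $\theta_*$. Choose $\lambda_0,\lambda_2$ so that $\lambda_0-2\lambda_2\sinh\theta$ also has this value and derivative. Since $\Psi$ and $\Psi'$ are positive on $(0,M)$, both $\lambda_2$ and $\lambda_0$ are positive.

We have $h-1/h=-2\sinh\theta$ for both $h=e^{-\theta}$ and $h=-e^\theta$. Therefore the polynomial
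\begin{align*}
F(h)&\equiv h(M-h)\{\Psi(h)-\lambda_0-\lambda_2(h-1/h)\}\\
&=h^{2k+2}+Mh^{2k+1}+\lambda_2h^3+(\lambda_0-M\lambda_2)h^2-(M\lambda_0+\lambda_2)h+M\lambda_2
\end{align*}
has zeros of multiplicity at least two at $e^{-\theta_*}$ and $-e^{\theta_*}$. Whatever the sign of $\lambda_0-M\lambda_2$, the coefficients of $F(h)$ change sign exactly twice, and so do those of $F(-h)$. By Descartes' rule of signs, both zeros are exactly double and there are no other real zeros. Hence $F\ge0$ on $\mathbb R$. With $\lambda_1\equiv\lambda_0-(M-m)\lambda_2$, we have
$$
F(-M)=2M^2\lambda_1,\qquad\frac{F(h)}{M+h}=h^{2k+1}-\lambda_1\varphi_1(h)-\lambda_2\varphi_2(h).
$$
The first identity gives $\lambda_1\ge0$, and the second gives the required inequality.

\hfill \qed

\begin{Rem}
Any real analytic function other than $\log$ which lies between $\log$ and $u_\alpha$, or between $l_\alpha$ and $\log$, forms with $\log$ a pair satisfying (\ref{contact}) for some $k\ge1$. By Theorem \ref{order} (i), no such refinement bounds $\|S(A|B)\|$ for all $B$ when $\kappa(A)>3+2\sqrt2$, and a refinement with $k\ge2$ already fails for $\kappa(A)>\kappa_k$. Taking $f=\log$ or $g=\log$ in Theorem \ref{order} (ii) shows that every $\kappa_k$ is attained, both by an upper bound and by a lower bound for $\|S(A|B)\|$ with an error of order $2k+1$.
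\end{Rem}

\end{document}
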